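# Subquadratic Quantum Kernel Acquisition from Few Copies: Rank-Free Guarantees for QSVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring the Gram matrix of $n$ quantum feature states pair by pair has quadratic quantum cost. Low-rank methods avoid this cost only when the kernel is compressible. We show that it can be avoided for every fidelity kernel. Given only copies of $n$ arbitrary pure states on $q$ qubits, our algorithm returns a positive-semidefinite matrix that is within $\varepsilon$ of the kernel in every entry. It consumes $\widetilde O(n/\varepsilon^2)$ copies and, for $n\ge\varepsilon^{-3}$, uses $\widetilde O(qn^{3/2}\varepsilon^{-7/2})$ elementary gates, without quantum RAM. At fixed accuracy, it therefore performs far fewer quantum operations than there are entries. The algorithm runs many Grover searches on shared copies to locate the errors of a classical surrogate, and it uses that surrogate to cancel measurement back-action. We prove that the number of copies is optimal up to logarithms for $\varepsilon\ge n^{-1/2+\Omega(1)}$, even against coherent access to the feature circuits. We also prove that protocols whose executions involve at most $M$ data points need $\Omega(nr/M)$ circuit calls on rank-$r$ kernels. Thus the $nr$ scaling of incomplete Cholesky is optimal for pairwise circuits, while wider circuits remove the dependence on rank.

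## 1 INTRODUCTION

A quantum kernel method encodes each input as a quantum state and passes the pairwise fidelities to a classical learner, most often a support vector machine (Havlíček et al., 2019). In the resulting quantum SVM (QSVM), the quantum processor has one task, which is to supply the Gram matrix. The standard protocol runs a separate experiment for each of the $\binom n2$ pairs.

Do and Nguyen (2026) reduce this cost with ICAQKL, an incomplete Cholesky method that measures $r$ adaptively chosen columns. It uses $O(nrN_s)$ circuit executions, with $N_s$ shots per entry. The guarantee contains the rank-$r$ truncation error and assumes that the executed pivot path is stable. This leaves a basic question: *is the quadratic quantum cost unavoidable when the kernel has no low-rank structure?*

One example suggests that it is. Suppose the data consist of $n/2$ nearly orthogonal states, each occurring twice in unknown positions. An accurate Gram matrix must reveal every duplicate, and an overlap test on any other pair says almost nothing.

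Nevertheless, the answer is no. Up to entrywise error $\varepsilon$, a Gram matrix is described by $\widetilde O(n/\varepsilon^2)$ bits. It can therefore be learned from about that many corrections to a surrogate, and quantum search can locate the corrections.

The difficulty is that the objects being searched are unknown states, which the search disturbs. Grover's algorithm tests an erroneous pair about $\sqrt n$ times. To avoid quantum RAM, about $n$ searches must also run at once, interleaving noncommuting tests on the same registers. We have only $\widetilde O(\varepsilon^{-2})$ copies per state, on average, to absorb this disturbance.

Our contributions are the following.

- **Subquadratic acquisition of every fidelity kernel.** Theorem 1 estimates all entries with near-linearly many copies and, at fixed accuracy, $\widetilde O(qn^{3/2})$ gates. It assumes nothing about rank or conditioning.
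- **Parallel search on shared quantum data.** Theorem 2 finds and measures the errors of a surrogate. The number of copies it needs does not grow polynomially with the length of the searches.
- **Lower bounds.** Theorem 3 shows that $\Omega(n\log n/\varepsilon^2)$ circuit calls are necessary even with coherent access. Theorem 4 shows that executions involving many data points are necessary.
- **QSVM guarantees.** One acquisition serves all labelings, training subsets and regularization parameters (Corollary 1).

## 2 RELATED WORKS

Gentinetta et al. (2024) bound the number of shots needed to train a QSVM. Later work reduces this number through Nyström or Cholesky approximation (Coelho et al., 2025; Do and Nguyen, 2026) and through nonuniform shot allocation (Xu et al., 2026; Miroszewski, 2026). These protocols measure one pair at a time. Gitiaux et al. (2021) study multi-state SWAP tests, and Kotowski et al. (2026) study Gram matrix tomography for photons. With coherent circuit access, the entrywise tomography of van Apeldoorn et al. (2023) gives the Gram matrix from $\widetilde O(n^{3/2}/\varepsilon)$ calls. It uses one register per entry, and hence $\Omega(n^2)$ gates.

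Our problem is an instance of shadow tomography (Aaronson, 2018), with the pairwise SWAP operators as observables. The dimension-free theorems of Jeronimo et al. (2026) and Grewal et al. (2026) already imply that $\widetilde O(n/\varepsilon^2)$ copies suffice if computation is unrestricted. *The One and the Many* (2026) treats general lists of observables in polynomial time. A near-linear copy count alone is therefore not new. However, any method that treats the observables as black boxes must query them $\Omega(n^2)$ times, because they could encode independent bits (Farhi et al., 1999). To our knowledge, Theorem 1 is the first entrywise guarantee for arbitrary fidelity kernels with a gate count subquadratic in $n$ and polynomial in $q$.

Several ingredients have precedents. Testing a hypothesis gently and paying only for its errors is standard in shadow tomography (Bădescu and O'Donnell, 2021; Chen et al., 2026). Sinha (2025) introduced the strategy of preserving expectation values while allowing the state to change, and noted gains when commutators have small norm. Our commutators have constant norm and are small only in expectation. We arrange this through a version of the back-action cancellation of Tsang and Caves (2012). The sample-and-refit loop follows Clarkson (1995), and the routing follows Beals et al. (2013).

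## 3 PRELIMINARIES

**Fidelity kernels.** Let $\psi_1,\dots,\psi_n$ be pure states on $q$ qubits, with $n\ge2$. Write
$$G_{ij}=\langle\psi_i|\psi_j\rangle,\qquad K_{ij}=|G_{ij}|^2,\qquad \|A\|_{\max}=\max_{i,j}|A_{ij}|.$$

**Access and cost.** The algorithm may request copies of any $\psi_i$. If $\psi_i=U_i|0^q\rangle$ for a circuit with $C_U$ gates, one copy costs one call to that circuit. We count arbitrary one- and two-qubit gates and single-qubit measurements on a noiseless processor with unrestricted connectivity. A classical computer selects the gates.

**Notation.** Fix an accuracy $\varepsilon\in(0,1/2)$ and a failure probability $\zeta\in(0,1/2)$, and put $\Lambda=\log(n/(\varepsilon\zeta))$. The notation $\widetilde O$ hides powers of $\Lambda$. "With high probability" (w.h.p.) means with failure probability $e^{-C\Lambda}$, where the constant $C$ can be taken as large as needed. Scalars are stored with $O(\Lambda)$ bits, and we do not track the resulting inverse-polynomial rounding errors.

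The soft threshold is $\mathrm{sh}_\eta(x)=\operatorname{sign}(x)\max\{|x|-\eta,0\}$. It is monotone and $1$-Lipschitz, and it satisfies $|x-\mathrm{sh}_\eta(x)|\le\eta$.

## 4 METHODOLOGY

**Theorem 1 (Subquadratic kernel acquisition).** *There is an algorithm that, given copies of arbitrary pure states $\psi_1,\dots,\psi_n$, returns unit vectors $\tilde\psi_i\in\mathbb C^d$ with $d=O(\varepsilon^{-2}\log n)$. With probability at least $1-\zeta$, the positive-semidefinite matrix $\widetilde K_{ij}=|\langle\tilde\psi_i|\tilde\psi_j\rangle|^2$ satisfies*
$$\|\widetilde K-K\|_{\max}\le\varepsilon .$$
*The algorithm uses*
$$\widetilde O(n\varepsilon^{-2})\ \text{copies in total}\qquad\text{and}\qquad\widetilde O\big(qn^{3/2}\varepsilon^{-7/2}+qn\varepsilon^{-5}\big)\ \text{gates}.$$
*It needs $\widetilde O(qn\varepsilon^{-2})$ qubits and classical time polynomial in $n,q,1/\varepsilon$ and $\log(1/\zeta)$.*

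The algorithm repeatedly halves the error of a classical model of the states. We describe one such refinement. All proofs are in Appendix B.

### 4.1 Residual Observables

Copies determine $G$ only up to the phases of the states, so we first fix these phases. Define
$$|\mathrm{vac}\rangle=|0\rangle|0^q\rangle,\qquad \chi(\psi)=\big(|\mathrm{vac}\rangle+|1\rangle|\psi\rangle\big)/\sqrt2 .$$
The next lemma uses a known simulation idea; see Goldin and Zhandry (2025).

**Lemma 1 (Phase locking).** *Let $\theta_1,\dots,\theta_n$ be independent uniform phases, fixed throughout a run. An algorithm that requests copies of the states $\chi(e^{\mathrm i\theta_i}\psi_i)$ in $\widetilde O(1)$ adaptive rounds can be simulated exactly. Each requested copy costs one copy of $\psi_i$ and $\widetilde O(q)$ gates.*

Since $K$ does not depend on the phases, we absorb them into the $\psi_i$ and assume access to copies of $\chi(\psi_i)$. A phase gate then supplies $\chi(\mathrm i\psi_i)$. Put $N=2n$, $\psi_{n+i}=\mathrm i\psi_i$, and
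$$\Gamma_{ij}=\operatorname{Re}\langle\psi_i|\psi_j\rangle\qquad(i,j\le N).$$
It suffices to estimate $\Gamma$, because $G_{ij}=\Gamma_{ij}+\mathrm i\Gamma_{n+i,j}$.

A *$\gamma$-model* is a list of explicit unit vectors $\tilde\psi_1,\dots,\tilde\psi_n$ whose Gram matrix satisfies $\|\widetilde G-G\|_{\max}\le\gamma$. We extend it to $N$ vectors and define $\widetilde\Gamma$ in the same way.

A *site* with label $i$ is a register in the state
$$\chi(\psi_i)\otimes\overline{\chi(\tilde\psi_i)}.$$
The second factor is synthesized from the model and consumes no data. Each site is declared left or right, and a *pair* $e=(u,v)$ consists of a left site and a right site.

Let $H_e$ swap the first factors of $u$ and $v$ if their leading qubits differ, and let it be zero otherwise. Let $\widetilde H_e$ act in the same way on the second factors. The *residual observable* is
$$D_e=(H_e-\widetilde H_e)/2,\qquad \|D_e\|\le1 .$$

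**Lemma 2 (Cancellation at all orders).** *Let $\sigma$ be the product state of any collection of sites. If $e$ has labels $i,j$, then*
$$x_e:=\operatorname{Tr}\sigma D_e=(\Gamma_{ij}-\widetilde\Gamma_{ij})/4 .$$
*For every $p\ge1$ and all pairs $e_0,\dots,e_p$,*
$$\big|\operatorname{Tr}\sigma\,[\cdots[D_{e_0},D_{e_1}],\dots,D_{e_p}]\big|\le2^p\gamma. \tag{1}$$

Measuring one observable moves the others through these commutators. A better model therefore makes the next measurement less disturbing.

From now on each site holds $k$ copies of its state, and $X_e$ denotes the average of $D_e$ over the $k$ copies.

### 4.2 Parallel Search on Shared Copies

Suppose there are $S$ sites, a set $E$ of pairs, and predictions $c_e$ for $e\in E$. Given $\eta\ge0$, call $e\in E$ *active* if $|x_e-c_e|>\eta$. The active pairs are unknown. Below, $h\ge1$ and $\delta\le1$, and $S,h,1/\delta$ are at most $e^{O(\Lambda)}$.

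**Theorem 2 (Finding the residuals).** *Suppose each site belongs to at most $h$ active pairs. Suppose also that membership in $E$ and the value $c_e$ can be computed for any $S$ pairs at once by a Boolean circuit of size $\widetilde O(Sh)$. Then one can compute numbers $y_e$ such that w.h.p.*
$$|y_e-\mathrm{sh}_{\eta+2\delta}(x_e-c_e)|\le\delta\qquad\text{for all }e\in E.$$
*The number of copies per site and the number of further gates are, respectively,*
$$2k=\widetilde O\Big(\frac1{\delta^2}+\Big(1+\frac\gamma\delta\Big)\frac{\sqrt h}{\delta}\Big)\qquad\text{and}\qquad\widetilde O\Big(\big(\sqrt S\,h^{3/4}+h^{3/2}\big)S(kq+h)\Big).$$

**The test.** For $e\in E$, the unitary $V_e$ estimates $X_e$ to accuracy $\delta/2$ by phase estimation. It flips a flag if the estimate differs from $c_e$ by more than $\eta+\delta$, and then reverses the phase estimation. For $e\notin E$, put $V_e=I$.

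**One batch.** Let $Q=8\lceil h^{3/2}\rceil$, and assign every site an independent uniform class in $[Q]$. Let $\nu=O(S/Q+\Lambda)$ be a power of two that bounds all class sizes w.h.p.

Each left site $u$ receives a workspace and a pointer. The pointer ranges over a symbol $\bot$ and $\nu$ addresses, which are the right sites in the class of $u$, padded with dummies. Let $g=O(\sqrt\nu)$ be the least positive integer with $\omega:=\sin\frac{\pi}{4g+2}\le(2\nu)^{-1/2}$. The pointer and workspace start in
$$|s\rangle=\Big(\omega\sum_v|v\rangle+\sqrt{1-\nu\omega^2}\,|\bot\rangle\Big)|0\rangle .$$
Let $\mathcal V$ apply $V_{(u,v)}$ whenever the pointer of $u$ addresses a site $v$, in increasing order of $u$. The batch applies
$$(\mathcal V\mathcal R\mathcal V^\dagger\mathcal Z)^g\,\mathcal V,\qquad \mathcal R=\prod_u\big(2|s\rangle\langle s|_u-I\big),\qquad\mathcal Z=\prod_u(-1)^{\mathrm{flag}_u}, \tag{2}$$
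and then measures the pointers and flags. In the executed circuit, $\mathcal V$ performs only the first $O(\Lambda)$ tests addressed to each right site. This cap allows it to be implemented with sorting networks.

**The procedure.** Run $\Theta(Q\Lambda)$ batches on the *same* $k$ copies, with independent class assignments, and list all pairs reported with a raised flag. On $k$ fresh copies, estimate $X_e$ for each listed pair in turn, obtaining $\hat x_e$. Put $y_e=\mathrm{sh}_{\eta+2\delta}(\hat x_e-c_e)$ on the list and $y_e=0$ elsewhere.

*Proof sketch.* We compare (2) with an ideal circuit that omits the inactive tests. The ideal circuit factors over small components of the graph of active pairs. Each Grover reflection depends on the data only through a term of size $\widetilde O(\omega)$, and $g\omega\le1$. A whole search therefore disturbs the observables about as much as a single test. A moment argument based on (1) shows that every $X_e$ stays concentrated. This in turn implies that the omitted tests act almost as the identity.

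### 4.3 Adaptive Gram-Matrix Construction

Let $\mathcal C$ be the set of $N\times N$ matrices $A_{ij}=\langle a_i,a'_j\rangle$ with real unit vectors $a_i,a_j'$. It contains $\Gamma$ and has a semidefinite description. Put
$$R=\lceil\log_2N\rceil,\qquad\delta=\frac{\gamma}{16(8R+3)},\qquad b=\lceil C\Lambda/\delta^2\rceil .$$
A *sketch matrix* has entries $\cos(\pi\,d_H(t_i,t'_j)/b)$, where $t_i,t_j'\in\{0,1\}^b$ and $d_H$ is Hamming distance. Every $A\in\mathcal C$ is entrywise within $\delta$ of a sketch matrix (Appendix A).

We maintain a prediction matrix $c$ and a radius $\eta$. A *line* $\lambda$ is a row or a column, and it is represented by $w_\lambda$ sites. Rows use left sites and columns use right sites. Lines with many errors receive more sites.

The subroutine $\mathrm{Measure}(p)$ samples each entry with probability $p$. It assigns each sampled entry to a uniform site of its row and a uniform site of its column, using a fresh $4Nb$-wise independent hash function for all these choices. It then invokes Theorem 2 with $h=10b$, predictions $(c-\widetilde\Gamma)/4$, and parameters $\eta/4$ and $\delta/4$. After multiplication by $4$, the outputs satisfy
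$$|y_{ij}-\mathrm{sh}_{\eta+2\delta}(\Gamma_{ij}-c_{ij})|\le\delta\quad\text{on the sample}, \tag{3}$$
provided that the hypotheses of Theorem 2 hold.

**Algorithm 1 (One refinement).**

1. Set $c=0$, $\eta=0$, and $w_\lambda=1$ for every line.
2. For $p=2^{-R},2^{-R+1},\dots,1/2$, writing $\mathrm{sh}=\mathrm{sh}_{\eta+2\delta}$:
   - *Fit.* Obtain $y$ from $\mathrm{Measure}(p)$. Find $A\in\mathcal C$ with $|\mathrm{sh}(A-c)-y|\le2\delta$ on the sample. Find a sketch matrix $A^\circ$ within $\delta$ of $A$.
   - *Validate.* Obtain $y'$ from a new call to $\mathrm{Measure}(p)$. Let $f_\lambda$ count the newly sampled entries of line $\lambda$ with $|\mathrm{sh}(A^\circ-c)-y'|>5\delta$.
   - *Update.* Set $c\leftarrow c+\mathrm{sh}(A^\circ-c)$ and $\eta\leftarrow\eta+8\delta$. Let $w_\lambda$ be the least power of two that is at least $32+4f_\lambda/b$.
3. Obtain $y$ from $\mathrm{Measure}(1)$ and return $\widehat\Gamma=c+y$.

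The soft threshold makes the radius grow additively. Replacing $c$ by the fitted matrix could double it in every round.

**Proposition 1 (Refinement).** *W.h.p., every call in Algorithm 1 satisfies the hypotheses of Theorem 2 with $S=O(n)$, and $\|\widehat\Gamma-\Gamma\|_{\max}\le\gamma/16$.*

### 4.4 Integration with QSVM

Include both training and test points among the $n$ states. For a training subset with labels $y_i=\pm1$, the SVM dual minimizes
$$J_K(\alpha)=\tfrac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}-\sum_i\alpha_i$$
subject to $0\le\alpha_i\le C$ and $\sum_iy_i\alpha_i=0$. Put $\Phi=-\min J_K$. If the training set has geometric margin $\gamma_0$, weak duality gives $\Phi\le1/(2\gamma_0^2)$, independently of $n$.

**Corollary 1 (Simultaneous QSVM stability).** *On the success event of Theorem 1, consider any training subset, labeling and $C$ with $\varepsilon\Phi<1/8$. Any minimizers $\alpha^\star$ of $J_K$ and $\tilde\alpha$ of $J_{\widetilde K}$ satisfy*
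$$J_K(\tilde\alpha)-J_K(\alpha^\star)\le10\varepsilon\Phi^2,\qquad\max_{z\le n}\Big|\sum_iy_i\big(\tilde\alpha_i\widetilde K_{iz}-\alpha_i^\star K_{iz}\big)\Big|\le9\Phi\sqrt\varepsilon .$$

The second bound controls the decision values apart from the intercept.

**Computational characteristics.** Table 1 compares costs at fixed accuracy, omitting logarithms.

| Method | Kernels | State preparations | Total quantum gates |
|---|---|---|---|
| Dense overlap tests | all | $n^2$ | $n^2C_U$ |
| Nyström, ICAQKL | close to rank $r$ | $nrN_s$ | $nrN_sC_U$ |
| Black-box shadow tomography | all | $n$ | at least $n^2$ |
| Theorem 1 | all | $n$ | $nC_U+qn^{3/2}$ |

*Table 1: Quantum cost of acquiring the Gram matrix.*

## 5 LOWER BOUNDS

We now allow stronger access. A *coherent call* applies $\sum_i|i\rangle\langle i|\otimes U_i$ or its inverse, possibly controlled. The $U_i$ are black boxes with $U_i|0^q\rangle=\psi_i$.

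**Theorem 3 (Optimal number of preparations).** *Fix $\tau\in(0,1/2)$. Let $n$ be sufficiently large, $q\ge\log_2n$, and $n^{-1/2+\tau}\le\varepsilon\le1/20$. Estimating $K$ to entrywise error $\varepsilon$ with probability $2/3$ requires $\Omega(\tau n\log n/\varepsilon^2)$ coherent calls.*

Amplitude estimation improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$ for one entry. In this range, no such improvement of Theorem 1 is possible for the whole matrix.

A protocol has *width $M$* if it is a sequence of executions between which only classical information is kept, and each execution is restricted to a chosen set of at most $M$ data points. An execution may run any quantum algorithm. It is charged for its calls, and at least once for each chosen point. Overlap circuits, SWAP tests and pairwise amplitude estimation have width two, even if they record complete output strings.

**Theorem 4 (Wide executions are necessary).** *Let $8\le r\le n/2$ and $q\ge C\log n$, for a sufficiently large constant $C$. A width-$M$ protocol that estimates every fidelity kernel of rank at most $r$ to entrywise error $1/4$, with probability $2/3$, has worst-case cost $\Omega(nr/M)$.*

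For $M=2$, this matches the $nr$ scaling of ICAQKL. For unrestricted kernels and $2\le M\le n$, split the data into blocks of size $\lfloor M/2\rfloor$ and apply Theorem 1 to every pair of blocks. Together with Theorem 4, this shows that the optimal cost at accuracy $1/4$ is $\widetilde\Theta(n^2/M)$.

## 6 CONCLUSION

At fixed accuracy, every fidelity kernel can be acquired with near-linearly many state preparations and a subquadratic number of gates. The $nr$ cost of column methods is a limit of pairwise measurement, and circuits that process many data points together overcome it.

The result is asymptotic. It requires a large noiseless quantum memory and polynomial classical processing, and its logarithmic factors are substantial. We do not know whether the gate exponent $3/2$ is optimal, and we have not optimized the dependence of the gate count on $\varepsilon$.

## A FURTHER PRELIMINARIES

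**Phase estimation.** Let $X$ be Hermitian with $\|X\|\le1$. Phase estimation with median amplification estimates an eigenvalue to accuracy $\delta/2$ with failure probability $\xi$. It uses $\operatorname{polylog}(1/(\delta\xi))$ operations. Each is either an ancilla gate or a gate $\exp(\mathrm itX\otimes P)$, where $P$ is a Hermitian contraction on the ancillas. The total time is $\sum|t|=O(\delta^{-1}\log(1/\xi))$.

Adding one qubit and identifying $\mathbb C$ with $\mathbb R^2$ preserves this form. The circuit then acts on the ancillas by a *real* matrix for every real value of $X$. We always use this real version. For $X=X_e$, each evolution gate is a product of $2k$ commuting controlled partial swaps, so it costs $\widetilde O(kq)$ gates.

**Routing and evaluation.** A reversible sorting network sorts $S$ registers of $w$ qubits, according to keys held in superposition, with $O((w+1)S\operatorname{polylog}S)$ gates. Within the same bound it performs $S$ simultaneous lookups in a classical table of $S$ records of $w$ bits (Beals et al., 2013). A polynomial of degree $t$ over $\mathbb F_{2^{O(\Lambda)}}$ can be evaluated at $O(t)$ points by a Boolean circuit of size $\widetilde O(t)$ (von zur Gathen and Gerhard, 2013).

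**Limited independence.** Let $Z$ be a sum of $2t$-wise independent indicators with mean $\mu$, where $t\ge2$. Bellare and Rompel (1994) prove that $\Pr(|Z-\mu|\ge a)\le8((2t\mu+4t^2)/a^2)^t$. In particular,
$$\Pr\big(|Z-\mu|\ge\mu/2+8t\big)\le8\cdot4^{-t}. \tag{4}$$

**Sketches.** A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ (Goemans and Williamson, 1995). By Hoeffding's inequality, $b$ independent hyperplanes give w.h.p. a sketch matrix within $\delta$ of a given $A\in\mathcal C$.

**Haar concentration.** Let $f$ be $L$-Lipschitz on $\mathrm U(D)^r$ for the Euclidean product of the Hilbert–Schmidt metrics. Under Haar measure, $f$ is sub-Gaussian with variance proxy $O(L^2/D)$ (Meckes and Meckes, 2013). The variational formula for relative entropy then gives, for every law $\pi$,
$$|\mathbb E_\pi f-\mathbb E_{\rm Haar}f|\le CL\sqrt{\mathrm{KL}(\pi\|\mathrm{Haar})/D}. \tag{5}$$

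## B THEORETICAL ANALYSIS

### B.1 Phase Locking and Cancellation

*Proof of Lemma 1.* For each state $\psi$, keep a store consisting of a counter $j$, then $j$ copies of $\psi$, then blank registers. To serve $t$ requests, take $t$ fresh copies and $t$ blank registers, and prepare a uniform superposition over $z\in\{0,1\}^t$.

Controlled on $(j,z)$, permute the registers so that output $a$ holds $\psi$ if $z_a=1$ and is blank otherwise, with the unused copies at the front of the store. A sorting network implements this permutation. Its comparison bits depend only on $(j,z)$ and are uncomputed. Finally, add $t-|z|$ to the counter. Since there are $\widetilde O(1)$ rounds, the total cost is $\widetilde O(q)$ per request.

After $t$ requests in total, the state is
$$2^{-t/2}\sum_z|\psi_z\rangle|\mathrm{store}_{t-|z|}\rangle,$$
where the $a$-th factor of $\psi_z$ is $|1\rangle|\psi\rangle$ or $|\mathrm{vac}\rangle$ according to $z_a$. The store states are orthogonal. Tracing them out removes exactly the coherences between different values of $|z|$. Averaging $\chi(e^{\mathrm i\theta}\psi)^{\otimes t}$ over $\theta$ has the same effect.

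For an adaptive algorithm, fix a complete classical transcript. It determines all request sizes. Serving a request commutes with operations on earlier outputs, so the probability of the transcript is a linear functional of the reduced states just computed. It is therefore the same in both experiments. ∎

*Proof of Lemma 2.* Direct expansion gives $\langle H_e\rangle=\Gamma_{ij}/2$ and $\langle\widetilde H_e\rangle=\widetilde\Gamma_{ij}/2$. This proves the formula for $x_e$.

Let $M$ and $\widetilde M$ be the nested commutators formed from the operators $H$ and $\widetilde H$. The two families commute, so the commutator in (1) equals
$$2^{-(p+1)}\big(M+(-1)^{p+1}\widetilde M\big).$$
Each $\widetilde H_e$ is real symmetric, so $\widetilde M^\top=(-1)^p\widetilde M$. Its expectation in the conjugated model state is therefore $(-1)^p$ times its expectation in the unconjugated one. The mean in (1) is thus
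$$2^{-(p+1)}\big(\langle M\rangle_\psi-\langle\widetilde M\rangle_{\tilde\psi}\big).$$

Expand $M$ into $2^p$ signed products of $p+1$ operators. One product involves $s\le2(p+1)$ sites. On each occupancy pattern $z\in\{0,1\}^s$, it acts either as zero or as a site permutation $\pi_z$ determined by $z$. Its expectation is
$$2^{-s}\sum_{z\text{ not annihilated}}\ \prod_{v:z_v=1}\langle\psi_{\mathrm{label}(\pi_z(v))}|\psi_{\mathrm{label}(v)}\rangle .$$
The same formula holds for the model. All factors have modulus at most one, and corresponding factors differ by at most $\gamma$. The two expectations therefore differ by at most $s\gamma$. Summing over the products bounds the mean in (1) by $(p+1)\gamma\le2^p\gamma$. ∎

### B.2 Accumulated Disturbance

Let $F$ be a set of pairs, and let $A$ act on their sites and on ancillas. For an operator $W$ on the sites and $\mathbf f\in F^r$, write $W_{\mathbf f}=[\cdots[W,X_{f_1}],\dots,X_{f_r}]$. We say that $A$ has *majorant* $\varphi(z)=\sum_{r\ge1}\varphi_rz^r$ if there are operators $A_{\mathbf f}$ such that, for all $W$,
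$$WA=AW+\sum_{r\ge1}\sum_{\mathbf f\in F^r}A_{\mathbf f}W_{\mathbf f},\qquad\sum_{\mathbf f\in F^r}\|A_{\mathbf f}\|\le\varphi_r. \tag{6}$$
We use four rules.

1. An operator on the ancillas alone has majorant $0$.
2. The gate $\exp(\mathrm itX_f\otimes P)$ has majorant $e^{|t|z}-1$, by the commutator series for conjugation.
3. A product of two contractions with majorants $\varphi,\varphi'$ has majorant $(1+\varphi)(1+\varphi')-1$, by applying (6) twice.
4. Majorants add under sums and scale by the modulus of a scalar factor.

A *$B_*$-step* is an isometry that appends fresh ancillas and has a majorant with $\varphi_r\le2B_*^r$. It is *balanced* if $F=\{f\}$ and its first-order coefficient satisfies $A^\dagger A_f=0$.

When only one observable occurs, the four rules are the rules for Taylor coefficients, so $A=A(X_f)$ and $A_f=A'(X_f)$. If $A(x)$ is a real unit vector for each real $x$, then $\langle A(x),A'(x)\rangle=0$. Hence *a step given by a real circuit in a single observable is balanced*.

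**Lemma 3 (Stability of all residuals).** *Assume (1). Apply a fixed sequence of $B_*$-steps to $\sigma^{\otimes k}$. Suppose each site takes part in at most $H\ge1$ balanced steps and at most $\sqrt H$ other steps. Let $m\ge1$ be an integer, let $L=\lceil\log_2(8/\delta)\rceil$, and let*
$$k\ge Cm\delta^{-2}+C(1+\gamma/\delta)B_*m^2L\sqrt H .$$
*Then, after any number of steps and for every pair $e$,*
$$\Pr\big(|X_e-x_e|>\delta/2\big)\le16\cdot4^{-m}. \tag{7}$$
*The bound also holds after one further layer of $B_*$-steps on disjoint sets of sites.*

*Proof.* A *letter of order $p$* is a $p$-fold nested commutator of some $X_e-x_eI$ with observables $X_f$. A *word* is a product of $m$ letters, and its order $P$ is the sum of their orders. Put
$$\beta=\delta/4,\qquad\rho=(4/k)\max\{1,\gamma/\beta\}.$$
Let $\Psi_t$ be a purification of the state after $t$ steps, and define
$$\mu=\sup_{t,W}\frac{\|W\Psi_t\|}{\beta^m\rho^{P(W)}}.$$
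We show that $\mu^2\le2$.

*Words of high order.* A letter of order $p$ has norm at most $2(2/k)^p\le2(\rho/2)^p$. Hence $\mu$ is finite, and every word with $P\ge mL$ has ratio at most one.

*The initial state.* Write a letter of order $p$ as its mean plus $k$ centered terms, one for each copy of $\sigma$. Each centered term has norm at most $(2/k)^{p+1}$. The mean vanishes for $p=0$. For $p\ge1$, (1) bounds it by $\gamma(2/k)^p\le\beta\rho^p/2$.

Expand $\langle W^\dagger W\rangle$, and consider the terms in which a given set of $s\le2m$ factors is centered. Such a term vanishes if some copy occurs exactly once. The remaining assignments of factors to copies use at most $j=\lfloor s/2\rfloor$ copies. Their number is at most $\binom kjj^s\le(ekm)^{s/2}$. Summing over the sets gives
$$\|W\Psi_0\|\le\prod_{\text{letters}}\Big(\tfrac12\beta\rho^p+\sqrt{ekm}\,(2/k)^{p+1}\Big)\le\beta^m\rho^P,$$
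because $k\ge16em/\beta^2$.

*One step.* Put $\kappa=B_*m\rho$. The hypothesis on $k$ gives $\kappa\le16/(CmL\sqrt H)\le1/8$. By the Leibniz rule, $W_{\mathbf f}$ is a sum of $m^r$ words of order $P+r$. In units of $\beta^m\rho^P$, the order-$r$ part of (6), applied to $\Psi_t$, therefore has norm at most $2\kappa^r\mu$.

The parts with $r\ge1$ sum to at most $4\kappa\mu$, and those with $r\ge2$ sum to at most $4\kappa^2\mu$. An arbitrary step thus increases the squared ratio by at most
$$(8\kappa+16\kappa^2)\mu^2\le10\kappa\mu^2.$$
For a balanced step, $AW\Psi_t$ is orthogonal to the first-order part. The increase is then at most $(8\kappa^2+16\kappa^2)\mu^2=24\kappa^2\mu^2$.

*Summation.* A word with $P<mL$ involves at most $2(m+P)\le4mL$ sites. Steps that avoid these sites leave $\|W\Psi_t\|$ unchanged. For large $C$, it follows that
$$\mu^2\le1+4mL\big(10\kappa\sqrt H+24\kappa^2H\big)\mu^2\le1+\mu^2/2 .$$
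Hence $\mu^2\le2$.

Now take $W=(X_e-x_eI)^m$. At most two steps of a further layer touch $e$. Each multiplies the common bound on all words by at most $1+4\kappa\le3/2$. The other steps can be applied last and have no effect on the norm. Thus $\|W\Psi\|\le4\beta^m$, and Markov's inequality gives (7). ∎

### B.3 Proof of Theorem 2

Take $\xi=e^{-C'\Lambda}$ with $C'$ sufficiently large. Let $B=\widetilde O(1/\delta)$ bound the total evolution time of a test. On the eigenspace $X_e=x$, the test satisfies
$$|x-c_e|\le\eta+\delta/2\quad\Longrightarrow\quad\|V_e(x)|0\rangle-|0\rangle\|\le2\sqrt\xi. \tag{8}$$
If $|x-c_e|>\eta+3\delta/2$, it raises the flag with probability at least $1-\xi$.

**Components.** In each batch, form the graph of active pairs whose two sites have the same class. A *component* means a connected component with at least one edge.

In a graph of maximum degree $h$, a vertex belongs to at most $(eh)^j$ subtrees with $j$ edges. Each such subtree survives in a batch with probability $Q^{-j}$, and $eh/Q\le e/8$. In particular, a site lies in a component with probability at most $h/Q$. It lies in a component with several edges with probability at most $(eh/Q)^2$. A given active pair forms a component by itself with probability at least $Q^{-1}(1-2h/Q)\ge3/(4Q)$.

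The $\Theta(Q\Lambda)$ batches are independent. Chernoff and union bounds show that w.h.p. all classes have size at most $\nu$ and the following statements hold.

- (a) Every component has $O(\Lambda)$ sites, and hence at most $s=O(\Lambda^2)$ edges.
- (b) Every site lies in $O(h\Lambda)$ components, of which $O(\sqrt h\,\Lambda)$ have more than one edge.
- (c) Every active pair forms a component by itself in some batch.

Fix class assignments with these properties.

**The ideal circuit.** In (2), replace $\mathcal V$ by $\mathcal V_0$, which omits all inactive tests and has no cap. Split the initial state of search $u$ as $|s\rangle=|a\rangle+|a'\rangle$, where $|a'\rangle$ is the part on active addresses. Then
$$\|a'\|\le\omega\sqrt s,\qquad\|a\|^2\ge1/2 .$$
The active tests, $\mathcal R$ and $\mathcal Z$ all preserve the subspace
$$\operatorname{span}\{|a\rangle\}\ \oplus\ (\text{active addresses}\otimes\text{workspace}) \tag{9}$$
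of each search. The ideal batch is a tensor product over the components and over searches that never touch the data.

**A whole search is one step.** Restrict attention to one component. Then
$$\mathcal V_0\mathcal R\mathcal V_0^\dagger=\prod_u\big(2\mathcal V_0|s\rangle\langle s|_u\mathcal V_0^\dagger-I\big),$$
with at most $s$ factors. The operator $\mathcal V_0$ commutes with $|a\rangle\langle a|_u$, so
$$\mathcal V_0|s\rangle\langle s|_u\mathcal V_0^\dagger=|a\rangle\langle a|_u+\mathcal V_0\big(|s\rangle\langle s|-|a\rangle\langle a|\big)_u\mathcal V_0^\dagger .$$
The operator in parentheses acts only on ancillas and has norm at most $2\omega\sqrt s$. Each reflection is therefore a unitary with majorant $4\omega\sqrt s\,(e^{2sBz}-1)$.

Any prefix of the component's circuit consists of at most $sg$ such reflections, at most $3s$ further tests, and ancilla gates. Since $g\omega\le1$, it has a majorant satisfying
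$$1+\varphi(z)\le e^{3sBz}\big(1+4\omega\sqrt s\,(e^{2sBz}-1)\big)^{sg}\le e^{19s^3Bz}$$
for $0\le z\le1/(2sB)$. Put $B_*=19s^3B=\widetilde O(1/\delta)$. Evaluating at $z=1/B_*$ gives $\varphi_r\le2B_*^r$.

Thus the component's circuit and all its prefixes are $B_*$-steps, whatever the value of $g$. A component with one edge gives a real circuit in one observable, so its step is balanced.

By (b), Lemma 3 applies with $H=O(h\Lambda^2)$, $m=O(\Lambda)$ and the stated value of $k$. Treating the unfinished batch as the further layer, we obtain
$$\Pr(|X_e-x_e|>\delta/2)\le\xi\quad\text{for every pair }e\text{, at every moment of the ideal circuit.} \tag{10}$$

**Comparison with the executed circuit.** Consider first the cap. Measure the pointers in an ideal state, and condition on which searches lie in the first summand of (9). Those pointers are independent. Each addresses a given site with probability at most $\omega^2/\|a\|^2\le1/\nu$. A class contains at most $\nu$ searches, so $j$ or more of these pointers address a given site with probability at most $1/j!$. By (a), only $O(\Lambda)$ further pointers can address it through active pairs.

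A suitable cap of size $O(\Lambda)$ is therefore exceeded with probability at most $\xi$. Removing it changes the action of $\mathcal V$ or $\mathcal V^\dagger$ on an ideal state by at most $2\sqrt\xi$ in norm.

Next write the uncapped $\mathcal V$ as an ordered product of at most $S^2$ pointer-controlled tests. By (9), the workspace is $|0\rangle$ whenever a pointer addresses an inactive pair. By (8) and (10), an inactive test or its inverse moves the current ideal state by at most $\sqrt{4\xi+4\xi}$.

Telescope over these replacements, evaluating each difference on an ideal state. Their number is $e^{O(\Lambda)}$, independently of $C'$. For large $C'$, the executed and ideal output distributions therefore agree up to an arbitrarily small inverse-polynomial error.

**Correctness of the list.** By (9), the ideal circuit lists only active pairs. Suppose $|x_e-c_e|>\eta+2\delta$, and take the batch provided by (c). By (10), except with probability $\xi$, the value of $X_e$ at the start of that batch differs from $c_e$ by more than $\eta+3\delta/2$.

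On each such eigenspace, (2) is ordinary amplitude amplification with initial flagged amplitude $\omega'\in[\omega\sqrt{1-\xi},\omega]$. It reports $e$ with probability
$$\sin^2\big((2g+1)\arcsin\omega'\big)=1-O(\xi).$$
Hence w.h.p. the list contains all such pairs and only active pairs. For an unlisted pair, the value $y_e=0$ is exact.

**Estimation on the list.** Condition on such a list. Each site belongs to at most $h$ listed pairs, and real phase estimation is a balanced step. Lemma 3, applied to the fresh copies, gives $|\hat x_e-x_e|\le\delta$ for all listed pairs w.h.p. The bound on $y_e$ follows because the soft threshold is $1$-Lipschitz.

**Gate count.** To implement the capped $\mathcal V$, first compute reversibly, for all addressed pairs, membership in $E$ and the predictions. Also compute each pointer's rank among those addressing the same site. For each of the $O(\Lambda)$ ranks, route the corresponding left sites next to their targets, run the tests in parallel, and undo the routing. Finally, uncompute the auxiliary data.

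This costs $\widetilde O(S(kq+h))$ gates. The number of applications is $O(Q\Lambda g)=\widetilde O(\sqrt{SQ}+Q)$, with $Q=O(h^{3/2})$. Estimation on the list costs $\widetilde O(Shkq)$, which is within the stated bound. Ancillas are reset after they are measured, so $\widetilde O(S(kq+h))$ qubits suffice. ∎

### B.4 Proof of Proposition 1

We maintain the following invariant at sampling rate $p$:

> Each line $\lambda$ contains at most $bw_\lambda/p$ entries with $|\Gamma-c|>\eta$, and $\sum_\lambda w_\lambda\le1152N$.

It holds initially because $1/p\ge N$.

**The calls are valid.** Under the invariant, the expected number of active pairs at a site is at most $b$. By (4) with $t=b$, this number is at most $10b$ w.h.p.

For the hash function, use a random polynomial of degree less than $4Nb$ over a binary field with $O(\log N)$-bit elements. Disjoint groups of bits of its value at $(i,j)$ decide whether the entry is sampled and which two sites it uses. The value $c_{ij}$ is determined by at most $R$ sketches of row $i$ and of column $j$. The value $\widetilde\Gamma_{ij}$ is determined by two model vectors, which in Appendix B.5 have dimension $O(b)$. Each site therefore needs a record of $\widetilde O(b)$ bits. Simultaneous lookup and multipoint evaluation give the circuit required by Theorem 2. Thus (3) holds w.h.p.

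**Fitting.** Since $\mathrm{sh}$ is monotone, the fitting constraints restrict entries of $A$ to intervals. By (3), they hold for every matrix within $\delta$ of $\Gamma$. A solution can therefore be found by semidefinite programming in polynomial time. Define
$$\Delta=|\mathrm{sh}(A^\circ-c)-\mathrm{sh}(\Gamma-c)|$$
entrywise. Then $\Delta\le4\delta$ on the first sample.

Fix any sketch matrix for which $\Delta>4\delta$ on at least $32Nb/p$ entries. By (4) with $t=2Nb$, the sample misses all these entries with probability at most $8\cdot4^{-2Nb}$. There are at most $4^{Nb}$ sketch matrices. Hence the selected one satisfies w.h.p.
$$\#\{\Delta>4\delta\}<32Nb/p. \tag{11}$$
The updated prediction $c'$ obeys $|\Gamma-c'|\le\eta+2\delta+\Delta$. Any entry with error greater than $\eta+8\delta$ therefore has $\Delta>6\delta$.

**Validation.** The second sample is independent of $A^\circ$. By (3), each sampled entry with $\Delta>6\delta$ is counted, and each counted entry has $\Delta>4\delta$.

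Suppose line $\lambda$ has $n_\lambda$ entries with $\Delta>6\delta$. By (4) with $t=b$, w.h.p. $f_\lambda\ge pn_\lambda/2-8b$. The updated multiplicity $w_\lambda'$ then satisfies
$$n_\lambda\le\frac{2f_\lambda+16b}{p}\le\frac{bw'_\lambda}{2p}.$$
By (11) and (4) with $t=2Nb$, w.h.p. at most $64Nb$ entries are counted. Each lies on two lines, so $\sum_\lambda w_\lambda'\le2(64N+512N)=1152N$. This proves the invariant at rate $2p$.

In the last call, every entry is sampled and $\eta=8R\delta$. By (3),
$$\|c+y-\Gamma\|_{\max}\le\eta+3\delta=\gamma/16 .\qquad∎$$

### B.5 Proof of Theorem 1

Start with the $2$-model in which all vectors are equal. Given a $\gamma$-model, run Algorithm 1 and put $Z_{ij}=\widehat\Gamma_{ij}+\mathrm i\widehat\Gamma_{n+i,j}$. Then $\|Z-G\|_{\max}\le\sqrt2\gamma/16$.

Semidefinite programming finds a Hermitian positive-semidefinite matrix with unit diagonal that is within $\gamma/8$ of $Z$, and hence within $\gamma/4$ of $G$. Factor it, apply a Johnson–Lindenstrauss projection to dimension $O(\gamma^{-2}\log n)$, and normalize the vectors. With probability at least $1/2$, this changes every inner product by at most $\gamma/4$. The condition can be checked classically, so we repeat until it holds, at most $O(\Lambda)$ times. The result is a $\gamma/2$-model.

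Stop at the first $\gamma\le\varepsilon/2$. Then $\|\widetilde K-K\|_{\max}\le2\gamma\le\varepsilon$. The matrix $\widetilde K$ is positive semidefinite by the Schur product theorem.

One refinement invokes Theorem 2 at most $2R+1$ times, with $S=O(n)$, $\gamma/\delta=O(\log n)$ and $h=\widetilde O(\gamma^{-2})$. Hence $k=\widetilde O(\gamma^{-2})$. The refinement consumes $\widetilde O(n\gamma^{-2})$ copies and uses
$$\widetilde O\big((\sqrt n\,\gamma^{-3/2}+\gamma^{-3})\,nq\gamma^{-2}\big)$$
gates. Each copy of a model state takes $\widetilde O(\gamma^{-2})$ gates to synthesize, which adds only $\widetilde O(n\gamma^{-4})$. These costs form geometric series over the refinements.

Abort any run that exceeds the resource bounds. A union bound gives success probability at least $1-\zeta$ for every fixed choice of phases. Copies are requested in $\widetilde O(1)$ rounds, so Lemma 1 completes the proof. ∎

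### B.6 Proof of Corollary 1

If $\Phi=0$, only one class occurs and $\alpha=0$ is the only feasible point. Assume $\Phi>0$.

The feasible set is closed under scaling by $t\in[0,1]$. At a minimizer, the quadratic form is therefore at most $\|\alpha\|_1$. This gives $\|\alpha^\star\|_1\le2\Phi$. Writing $a=\|\tilde\alpha\|_1$, it also gives
$$\Phi\ge-J_K(t\tilde\alpha)\ge ta-\tfrac12t^2(a+\varepsilon a^2)\ge\tfrac12ta-\tfrac12\varepsilon(ta)^2 .$$
If $a>4\Phi$, the choice $ta=4\Phi$ contradicts $\varepsilon\Phi<1/8$. Hence $a\le4\Phi$.

Since $|J_K(\alpha)-J_{\widetilde K}(\alpha)|\le\varepsilon\|\alpha\|_1^2/2$, the objective gap is at most $10\varepsilon\Phi^2$. Let $w(\alpha)=\sum_i\alpha_iy_i|\psi_i\rangle\langle\psi_i|$. By first-order optimality of $\alpha^\star$, the gap is at least $\frac12\|w(\tilde\alpha)-w(\alpha^\star)\|_{\rm HS}^2$. The decision values thus differ by at most $\sqrt{20\varepsilon}\,\Phi+4\varepsilon\Phi\le9\Phi\sqrt\varepsilon$. ∎

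### B.7 Proof of Theorem 3

We combine a packing in the style of Alon and Klartag (2017) with the dimension count of Farhi et al. (1999).

Put $t=\sqrt{\tau\ln n}$ and $d=\lfloor t^2/(100\varepsilon^2)\rfloor$. For large $n$, we have $t\ge1$, $(t+1)^2\le2d$, and $d\le n^{1-2\tau}\ln n<n$. A greedy packing gives a set $\mathcal P\subset\{\pm d^{-1/2}\}^d$ of at least $e^{d/8}$ points at mutual Euclidean distance at least one.

For a unit vector $x\in\mathbb R^d$, let $\psi(x)=(e_0+x)/\sqrt2$, where $e_0$ is an additional basis vector. This state is prepared from $e_0$ by the rotation
$$U(x)=I+2^{-1/2}(xe_0^\top-e_0x^\top)+(2^{-1/2}-1)(e_0e_0^\top+xx^\top),$$
whose entries have degree two in $x$.

**Separating the packing.** Fix distinct $x,x'\in\mathcal P$. Let $v=z/\|z\|$, where $z$ is standard Gaussian. The component of $z$ along $x-x'$ lies in $[t,t+1]$ with probability at least $n^{-\tau}/7$. Independently, with probability at least $1/4$, the orthogonal component has squared norm at most $2d$ and nonnegative inner product with $x+x'$. Here we use that $x+x'$ is orthogonal to $x-x'$.

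On these events, $\|z\|\le2\sqrt d$. The fidelities of $\psi(x)$ and $\psi(x')$ with $\psi(v)$ then differ by
$$\tfrac14\langle x-x',v\rangle\big(2+\langle x+x',v\rangle\big)\ge\frac{t}{4\sqrt d}>2\varepsilon .$$
Draw $\lceil n/2\rceil$ independent references $v$. Some pair remains unseparated with probability at most $4^d\exp(-n^{1-\tau}/56)<1$. Fix references that separate every pair.

**Counting dimensions.** Let the other $\lfloor n/2\rfloor$ states be $\psi(x_i)$, with arbitrary $x_i\in\mathcal P$. Put $m=d\lfloor n/2\rfloor$. There are at least $e^{m/8}$ inputs, and an $\varepsilon$-accurate kernel identifies the input.

After $T$ calls, the purified final state is a vector-valued polynomial of degree at most $2T$ in $m$ two-valued variables. If $T\le m/100$, all final states lie in a space of dimension at most
$$\sum_{j\le m/50}\binom mj\le e^{m/10}.$$
A measurement identifies a uniformly chosen input with probability at most this dimension divided by the number of inputs. That ratio is at most $e^{-m/40}<2/3$. Hence $T>m/100=\Omega(\tau n\log n/\varepsilon^2)$. ∎

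### B.8 Proof of Theorem 4

Let $D=2^q$, and let $\mathbf U=(U^{(1)},\dots,U^{(r)})$ consist of independent Haar unitaries. Give point $i\le r$ the color $z_i=i$, and give the remaining points independent uniform colors in $[r]$. Set $U_i=U^{(z_i)}$.

The kernel has rank at most $r$. Except with probability $r^2/D$, fidelities between different colors are below $1/2$. In that case, an estimate with error $1/4$ determines every color. We may assume that the cost $T$ is at most $n^2$, and we fix the protocol's classical randomness.

**Reduction to equality comparisons.** Consider a simulation that draws a fresh $\mathbf U$ for every execution. Fix the colors, and let $Y_t$ be the outcome of execution $t$ in the real protocol.

Given $Y_{<t}$, the purified final state of that execution is a polynomial of degree at most $T$ in $2rD^2$ real variables. It lies in a fixed space of dimension at most $(3rD^2)^T$. There are at most $T$ executions, so Holevo's bound and the chain rule give
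$$I(\mathbf U;Y_{<t})\le T^2\ln(3rD^2).$$

The probability of any outcome event of one execution is $2T$-Lipschitz in $\mathbf U$. The real conditional law of $Y_t$ averages over the posterior of $\mathbf U$, while the simulated law averages over Haar measure. By (5) and Jensen's inequality, their expected total variation distance is $O\big(T\sqrt{I(\mathbf U;Y_{<t})/D}\big)$.

Summing over executions, the two transcript laws differ by $O\big(T^3\sqrt{\ln(3rD^2)/D}\big)$. For $q\ge C\log n$, the simulation therefore recovers the colors with probability at least $0.6$.

A simulated execution depends on the colors only through the equality pattern among its chosen points. The whole simulation can thus be run with $T'\le TM/2$ comparisons of the form "is $z_i=z_j$?"

**The comparison bound.** Bounds of order $nr$ are known for this task (Mazumdar and Saha, 2017), and we include a short proof. Fix the simulation's randomness. Reveal the colors of both points whenever a comparison returns "equal". Also reveal the color of any point that has taken part in $\lfloor r/2\rfloor$ comparisons.

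Given the history and all other colors, an unrevealed point is uniform over at least $r/2$ colors. A comparison involving it returns "equal" with probability at most $2/r$. The expected number of newly revealed points is therefore at most
$$\frac{4T'}r+\frac{2T'}{\lfloor r/2\rfloor}\le\frac{10T'}r .$$
If any point remains unrevealed, the output is correct with probability at most $2/r\le1/4$. Markov's inequality gives
$$0.6\le\frac14+\frac{10T'}{r(n-r)}.$$
Thus $T'\ge nr/60$, and $T\ge nr/(30M)$. ∎
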